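\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\C}{\mathbb C}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bC}{\bm C}
\newcommand{\bE}{\bm E}\newcommand{\bF}{\bm F}\newcommand{\bH}{\bm H}
\newcommand{\bI}{\bm I}\newcommand{\bJ}{\bm J}\newcommand{\bM}{\bm M}
\newcommand{\bO}{\bm O}\newcommand{\bP}{\bm P}\newcommand{\bQ}{\bm Q}
\newcommand{\bR}{\bm R}\newcommand{\bS}{\bm S}\newcommand{\bT}{\bm T}
\newcommand{\bU}{\bm U}\newcommand{\bV}{\bm V}\newcommand{\bW}{\bm W}
\newcommand{\bX}{\bm X}\newcommand{\bY}{\bm Y}\newcommand{\bZ}{\bm Z}
\newcommand{\bv}{\bm v}\newcommand{\bw}{\bm w}\newcommand{\bx}{\bm x}
\newcommand{\bSig}{\bm\Sigma}\newcommand{\bPi}{\bm\Pi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

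\begin{document}

\title{A Sharp Worst-Case Approximation Threshold for Second-Order Adaptive Subspace Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the detection of a Gaussian signal in a known $r$-dimensional subspace from $K$ primary and secondary measurements, when the signal and noise covariances are unknown. In the unified theory of Orlando, Ricci, and Scharf, this is the one signal model whose likelihood is maximized by an iteration with no guarantee of optimality. We determine how far that step can be improved in the worst case. A polynomial-time estimator comes within $Kr$ nats of the maximum log-likelihood. It requires a nonsingular secondary sample covariance, and also a nonsingular primary one if the scale between the channels is unknown. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time estimator always comes within $(1-\epsilon)Kr$, for any fixed $\epsilon>0$, when $r$ is part of the input. The lower bound holds for known and unknown scale and for every fixed ratio of the two sample sizes. It persists when the condition number of the whitened primary sample covariance is bounded by a constant that depends only on $\epsilon$ and that ratio.
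\end{abstract}

\section{Introduction}

Adaptive detection with a signal-free secondary channel goes back to Kelly \cite{Kelly}. Range-spread targets, with or without an unknown scale between the channels, were treated in \cite{CDMR,BDMGR}. In these \emph{first-order} models the signal enters the mean. In a \emph{second-order} model it is Gaussian and enters the covariance. Estimate-and-plug detectors for the latter were given in \cite{RS,JF}, and the generalized likelihood ratio (GLR) for a rank-one signal was derived in \cite{BCCRV}.

Orlando, Ricci, and Scharf \cite{ORS} organized eight GLR detectors according to the order of the model, knowledge of the subspace, and knowledge of the scale. Six of them need only eigenvalues and roots of monotone scalar equations. The other two are the second-order known-subspace (SO-KS) detectors. For these the authors found no closed form and proposed an alternating maximization. That procedure was assessed by simulation in \cite{PartII}, and a recent extension to jammed data estimates the parameters sequentially \cite{AOR}. We know of no published accuracy guarantee for general rank, and of no lower bound. A close statistical relative is the Behrens--Fisher problem, whose likelihood can be multimodal \cite{Drton} but can still be maximized globally \cite{BD}.

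Here we find the best worst-case accuracy with which the SO-KS likelihood can be maximized in polynomial time. Unless $\mathrm P=\mathrm{NP}$, it is asymptotically one nat per measurement and per signal dimension.

The starting point is an identity that expresses the GLR as the largest determinant of $r$ vectors drawn from a one-parameter family of ellipsoids. For a finite set of vectors, the largest squared determinant is NP-hard to approximate within $c^r$ for some $c>1$ \cite{DEFM}. Nikolov approximated it within $e^{r+o(r)}$ and conjectured that this is optimal \cite{Nikolov}. Our estimator uses his relaxation, with the greedy selection of Dvoretzky and Rogers \cite{DR}.

Hardness for finite sets, even with the best constant, would not give our lower bound. Our embedding into detection data spends one eigenvalue level on each candidate, so the dynamic range would be exponential in the number of vectors. Bounded dynamic range requires hardness for a \emph{bounded number of subspaces}, inside which arbitrary linear combinations may be chosen. This is the main technical result, Theorem~\ref{th:sub}. It also implies hardness within $e^{(1-\epsilon)r}$ for finite sets, a by-product for which we claim no priority.

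\subsection{A preview of the paper}
\begin{itemize}
\item The SO-KS likelihood compresses exactly to a \emph{maximum-volume problem} (Theorem~\ref{th:vol}).
\item Convex programming gives estimates whose log-likelihood is within $Kr$ of the maximum, under the nonsingularity assumptions of Section~II (Theorem~\ref{th:alg}).
\item The alternating maximization of \cite{ORS}, with its prescribed initialization, has \emph{unbounded loss} already in dimension two (Theorem~\ref{th:alt}).
\item With $r$ part of the input, a loss of $(1-\epsilon)Kr$ is \emph{NP-hard} to guarantee, even for data of bounded dynamic range (Theorems~\ref{th:he} and~\ref{th:phe}, Corollary~\ref{cor}).
\end{itemize}

\subsection{Notation}
Boldface letters are vectors and matrices, $(\cdot)^\dag$ is the conjugate transpose, and $\langle\bH\rangle$ is the column space of $\bH$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the positive semidefinite order, $\Tr$ for the trace, and $\tr$ for the trace divided by the order of the matrix. The normalized Schatten norms are $\|\bY\|_p=(\tr(\bY^\dag\bY)^{p/2})^{1/p}$. Also, $[n]=\{1,\ldots,n\}$ and $(m)_j=m(m-1)\cdots(m-j+1)$. Logarithms are natural, and $E$ denotes expectation.

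\section{Two Problems in Second-Order Detection}

\subsection{The model}
The primary data $\bZ_P\in\C^{N\times K_P}$ and the secondary data $\bZ_S\in\C^{N\times K_S}$ have independent, zero-mean, circular Gaussian columns. Their covariances are
\[
\bSig_P=\bR+\bH\bR_s\bH^\dag,\qquad \bSig_S=\gamma\bR .
\]
The matrix $\bH\in\C^{N\times r}$ is known and has rank $r<N$, while $\bR\succ0$ is unknown. Under $H_0$ we have $\bR_s=\bm0$, and under $H_1$ the matrix $\bR_s\succeq0$ is unknown. In the \emph{homogeneous environment} (HE), $\gamma=1$. In the \emph{partially-homogeneous environment} (PHE), $\gamma>0$ is unknown.

Put $K=K_P+K_S$, $\bS_P=\bZ_P\bZ_P^\dag$, and $\bS_S=\bZ_S\bZ_S^\dag$. We always assume $\bS_S\succ0$, and in the PHE we also assume $\bS_P\succ0$. The log-likelihood under $H_1$ is
\begin{equation}\label{eq:L}
L_1=-NK\log\pi-K_P\log\det\bSig_P-K_S\log\det\bSig_S-\Tr(\bSig_P^{-1}\bS_P+\bSig_S^{-1}\bS_S),
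\end{equation}
and $L_0$ is its restriction to $\bR_s=\bm0$. With $\widehat L_i$ the maximum of $L_i$, the GLR test compares $\Lambda=\widehat L_1-\widehat L_0$ with a threshold $\eta$.

\subsection{Accuracy and cost}
An algorithm receives $\bZ_P$, $\bZ_S$, and $\bH$ with rational real and imaginary parts. Its running time is measured against the bit length of this input. Only $\langle\bH\rangle$ matters, so we do not normalize $\bH$. The \emph{loss} of a feasible estimate $(\bR,\bR_s,\gamma)$ is $\widehat L_1-L_1(\bR,\bR_s,\gamma)$.

The value $\widehat L_0$ is computable to any accuracy in polynomial time. It is explicit in the HE and requires the root of one monotone scalar equation in the PHE \cite{ORS}.

\subsection{Important statistics}
Let $\alpha=K_P/K$ and $\tau=1/\gamma$, and let $\bH_\perp$ be an orthonormal basis of $\langle\bH\rangle^\perp$. We use the following quantities, with $t>0$.
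\begin{itemize}
\item $\bT_P=\bS_S^{-1/2}\bS_P\bS_S^{-1/2}$ is the whitened primary sample covariance. We call its condition number the \emph{dynamic range}.
\item $\bM(t)=t^\alpha(t^{-1}\bS_P+\bS_S)/K$ is a pooled covariance for the power ratio $t$.
\item $\bQ(t)=\bH^\dag\bM(t)^{-1}\bH$ defines the ellipsoid $\mathcal E(t)=\{\bv\in\C^r:\bv^\dag\bQ(t)^{-1}\bv\le1\}$.
\item $\Psi(\tau)$ is the maximum of $|\det[\bv_1\cdots\bv_r]|^2$ over $\bv_1,\ldots,\bv_r\in\bigcup_{t\ge\tau}\mathcal E(t)$. It is attained because $\bQ(t)\to\bm0$ as $t\to\infty$.
\item $\phi(\tau)=\log\det(\bH_\perp^\dag\bM(\tau)\bH_\perp)$, and $C_0=-NK\log(\pi e)-K\log\det(\bH^\dag\bH)$.
\end{itemize}

\section{Achievable Accuracy: Derivations}

\subsection{The GLR as a maximum volume}
The matrix $\bSig_P-\tau\bSig_S$ is positive semidefinite and annihilates $\langle\bH\rangle^\perp$. Choose a $\bSig_S$-orthonormal basis $\bw_1,\ldots,\bw_N$ whose last $N-r$ vectors span $\langle\bH\rangle^\perp$. Rotate the first $r$ vectors so that the basis also diagonalizes $\bSig_P$. The diagonal entries satisfy
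\begin{equation}\label{eq:t}
t_1,\ldots,t_r\ge\tau,\qquad t_{r+1}=\cdots=t_N=\tau .
\end{equation}
After multiplying $\bw_i$ by $t_i^{-\alpha/2}$, we have
\begin{equation}\label{eq:par}
\bSig_S^{-1}=\sum_i t_i^{\alpha}\bw_i\bw_i^\dag,\qquad
\bSig_P^{-1}=\sum_i t_i^{\alpha-1}\bw_i\bw_i^\dag .
\end{equation}
Conversely, take any invertible $\bW=[\bw_1\cdots\bw_N]=[\bW_1\ \ \bH_\perp\bY]$ and any $t_i$ obeying \eqref{eq:t}. Then \eqref{eq:par} makes $\bSig_P-\tau\bSig_S$ positive semidefinite and zero on $\langle\bH\rangle^\perp$, so it defines feasible parameters.

Substitute \eqref{eq:par} into \eqref{eq:L}. The terms $\log t_i$ cancel because $K_P(\alpha-1)+K_S\alpha=0$, which leaves
\begin{equation}\label{eq:LW}
L_1=-NK\log\pi+K\log|\det\bW|^2-K\sum_{i=1}^N\bw_i^\dag\bM(t_i)\bw_i .
\end{equation}

\begin{theorem}\label{th:vol}
For fixed $\tau$ and $t_1,\ldots,t_r\ge\tau$, the maximum of $L_1$ is
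\begin{equation}\label{eq:fixed}
C_0-K\phi(\tau)+K\max_{\bv_i\in\mathcal E(t_i)}\log|\det[\bv_1\cdots\bv_r]|^2 .
\end{equation}
Hence its maximum for fixed $\gamma=1/\tau$ is $C_0-K\phi(\tau)+K\log\Psi(\tau)$. In the HE,
\[
\Lambda=K\log\frac{\Psi(1)}{\det\bQ(1)} .
\]
\end{theorem}

\begin{proof}
We have $|\det\bW|^2=|\det(\bH^\dag\bW_1)|^2|\det\bY|^2/\det(\bH^\dag\bH)$. The terms of \eqref{eq:LW} that involve $\bY$ are maximized at $\bY=(\bH_\perp^\dag\bM(\tau)\bH_\perp)^{-1/2}$, where they equal $-K\phi(\tau)-K(N-r)$. For $i\le r$, optimizing the length of $\bw_i$ gives $\bw_i^\dag\bM(t_i)\bw_i=1$. Finally, $\bH^\dag$ maps $\{\bw:\bw^\dag\bM(t)\bw\le1\}$ onto $\mathcal E(t)$, and a preimage of $\bv$ is
\begin{equation}\label{eq:w}
\bw=\bM(t)^{-1}\bH\bQ(t)^{-1}\bv .
\end{equation}
This proves \eqref{eq:fixed}. Under $H_0$ every $t_i$ equals $\tau$, and by Hadamard's inequality the largest squared determinant is then $\det\bQ(\tau)$.
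\end{proof}

For $r=1$ in the HE, this is another expression for the GLR of \cite{BCCRV}.

\subsection{An estimator with bounded loss}
Through \eqref{eq:w} and \eqref{eq:par}, any basis drawn from the ellipsoids gives explicit parameter estimates. A good basis can be found by convex programming.

\begin{theorem}\label{th:alg}
Let $\bS_S\succ0$ and, in the PHE, $\bS_P\succ0$. For $0<\epsilon<1$, a deterministic algorithm returns feasible estimates with loss at most
\[
K\log(r^r/r!)+\epsilon<Kr .
\]
Its running time is polynomial in the input length and $1/\epsilon$. Consequently, $\Lambda$ can be computed in polynomial time with absolute error at most $Kr/2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

\subsection{The loss of alternating maximization}
No bound that depends only on the dimensions holds for the existing procedure.

\begin{theorem}\label{th:alt}
In the HE, let $N=2$, $K_P=K_S$, $\bH=[1\ \ 3]^T$, $\bS_S=\bI$, and $\bS_P=\diag(1,\mu)$ with $\mu\ge2$. Initialize the alternating maximization of \cite{ORS} from the secondary data, as prescribed there. Then every iterate satisfies
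\[
L_1\le\widehat L_0-\tfrac K2\log(\mu/800).
\]
\end{theorem}

\begin{proof}
For $r=1$, the regression coefficient of \cite{ORS} parametrizes the direction of the filter $\bw=\bw_1$. The procedure starts from $\bw\propto\bS_S^{-1}\bH$ and alternates the updates
\[
t_1=\max\Big(1,\frac{\bw^\dag\bS_P\bw}{\bw^\dag\bS_S\bw}\Big),\qquad \bw\propto(\bS_P+t_1\bS_S)^{-1}\bH .
\]
Write $\bw\propto[1\ \ y]^T$, so that initially $y=3$. If $y\ge1$, then $t_1\ge\mu/2$, and the next value $y=3(1+t_1)/(\mu+t_1)$ is again at least one. Thus $t_1\ge\mu/2$ throughout. Now $\bQ(t)=K\sqrt t\,[1/(1+t)+9/(\mu+t)]$, so $\bQ(t_1)\le10K\sqrt{2/\mu}$ and $\bQ(1)\ge K/2$. The claim follows from \eqref{eq:fixed}.
\end{proof}

\section{Lower Bounds: Derivations}

\subsection{Choosing a basis from a bounded number of subspaces}
Let $\bF=[\bV_1\cdots\bV_q]$ be a real rational matrix with $r$ rows and rank $r$, where each $\bV_c$ has orthonormal columns. Call $\bX$ \emph{admissible} if it is a complex orthogonal projection of rank $r$ of the form $\diag(\bX_1,\ldots,\bX_q)$, partitioned like the columns of $\bF$. Thus $\bX$ selects an arbitrary subspace of each $\langle\bV_c\rangle$.

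\begin{theorem}\label{th:sub}
For every $\epsilon>0$ there are constants $q_*$ and $\delta>0$ such that it is NP-hard to distinguish the following cases, for matrices $\bF$ with $q\le q_*$ and at most $q_*r$ columns:
\begin{itemize}
\item[(Y)] some $r$ columns of $\bF$ are orthonormal;
\item[(N)] $\log\det(\delta\bI+\bF\bX\bF^\dag)\le-(1-\epsilon)r$ for every admissible $\bX$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sub}.
\end{proof}

\subsection{Known subspace $\langle\bH\rangle$, known $\gamma$}
We now build data whose ellipsoids $\mathcal E(t)$ pass close to the balls of the subspaces $\langle\bV_c\rangle$, one after another.

\begin{theorem}\label{th:he}
Fix $\epsilon\in(0,1)$ and a rational $\alpha\in(0,1)$. There is a constant $\kappa$ such that in the HE, given the data and a rational $\eta$, it is NP-hard to distinguish
\[
\Lambda\ge\eta\qquad\text{from}\qquad\Lambda\le\eta-(1-\epsilon)Kr .
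\]
This holds even if $K_P/K=\alpha$, $K\le\kappa r$, $\bS_S=\bI$, and $\bS_P$ is diagonal with integer diagonal entries in $[1,\kappa]$.
\end{theorem}

\begin{proof}
Take $\bF$ and $\delta$ from Theorem~\ref{th:sub}, applied with $\epsilon/3$. Let $N_1$ be the number of columns of $\bF$, and put $N_0=\lceil2N_1/\alpha\rceil$ and $N=N_0+N_1$. Write $\alpha=a/(a+b)$ with fixed positive integers $a,b$, and set $K_P=aN$ and $K_S=bN$. Let $\sigma$ be a large integer constant such that $\sigma^\alpha$ is an integer. Define
\[
\bZ_S=[\bI_N\ \ \bm0],\qquad
\bZ_P=[\diag(\bI_{N_0},\sigma\bI,\ldots,\sigma^q\bI)\ \ \bm0],\qquad
\bH^\dag=[\bm0_{r,N_0}\ \ \sigma^{\alpha}\bV_1\ \cdots\ \sigma^{q\alpha}\bV_q].
\]
The order of the block $\sigma^c\bI$ is the number of columns of $\bV_c$. The stated restrictions hold for a constant $\kappa$. With $\bP_c=\bV_c\bV_c^\dag$, we obtain
\[
\bQ(t)=K\sum_{c=1}^q f(t/\sigma^{2c})\bP_c,\qquad f(s)=\frac1{s^{\alpha-1}+s^\alpha}.
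\]
The function $f$ attains its maximum $f_0=\alpha^\alpha(1-\alpha)^{1-\alpha}$ at $s=b/a$. Put $\mu_c=(b/a)\sigma^{2c}$, and take $\sigma$ large enough that $\mu_1\ge2/\alpha$.

\emph{Case (Y).} Since $\bQ(\mu_c)\succeq Kf_0\bP_c$, the ellipsoid $\mathcal E(\mu_c)$ contains the columns of $\sqrt{Kf_0}\,\bV_c$. Therefore
\begin{equation}\label{eq:yes}
\log\Psi(\tau)\ge r\log(Kf_0)\qquad\text{for all }\tau\le2/\alpha .
\end{equation}

\emph{Case (N).} Fix $\theta>0$ with $\theta(1+1/\delta)\le\epsilon/3$, and let $\omega=\min(\alpha,1-\alpha)$. Then $f(s)\le e^{-\omega|\log s|}$. Given $t>0$, let $c\in[q]$ minimize $|\log(t/\sigma^{2c})|$. Every other index $c'$ has $|\log(t/\sigma^{2c'})|\ge|c-c'|\log\sigma$, so the other values of $f$ sum to at most $2/(\sigma^\omega-1)$. For $\sigma$ large enough, it follows that
\[
\bQ(t)\preceq Kf_0\bB_c^2,\qquad \bB_c=(\bP_c+\theta^2\bI)^{1/2}.
\]
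Any basis drawn from the ellipsoids thus has the form $\bv_i=\sqrt{Kf_0}\,\bB_{c(i)}\bx_i$ with $\|\bx_i\|\le1$. Apply Gram--Schmidt to the $\bx_i$ that share an index $c$. This does not decrease the absolute determinant, so for an upper bound we may assume that they are orthonormal.

Let $\bU$ have columns $\bP_{c(i)}\bx_i$. Then $\bU\bU^\dag=\sum_c\bV_c\bY_c\bV_c^\dag$, where $\bm0\preceq\bY_c\preceq\bI$ and the ranks of the $\bY_c$ sum to at most $r$. Hence $\bU\bU^\dag\preceq\bF\bX\bF^\dag$ for some admissible $\bX$.

Since $\|\bB_c-\bP_c\|\le\theta$, the matrix with columns $\bB_{c(i)}\bx_i$ is $\bU+\theta\bE$ with $\Tr(\bE\bE^\dag)\le r$. Moreover,
\[
(\bU+\theta\bE)(\bU+\theta\bE)^\dag\preceq(1+\theta)(\delta\bI+\bF\bX\bF^\dag+\theta\bE\bE^\dag).
\]
By concavity, the term $\theta\bE\bE^\dag$ raises the log-determinant by at most $\theta r/\delta$. Using (N), we conclude that
\begin{equation}\label{eq:no}
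\log\Psi(\tau)\le r\log(Kf_0)-(1-2\epsilon/3)r\qquad\text{for all }\tau>0 .
\end{equation}

Finally, put
\begin{equation}\label{eq:star}
\Lambda^*=C_0-K\phi(1)+Kr\log(Kf_0)-\widehat L_0 ,
\end{equation}
and compute a rational $\eta\in[\Lambda^*-\epsilon/3,\Lambda^*]$. Theorem~\ref{th:vol}, together with \eqref{eq:yes} and \eqref{eq:no} at $\tau=1$, gives the two alternatives.
\end{proof}

\subsection{Known subspace $\langle\bH\rangle$, unknown $\gamma$}
The $N_0$ signal-free coordinates were included to control the estimate of the scale.

\begin{theorem}\label{th:phe}
Theorem~\ref{th:he} also holds in the PHE.
\end{theorem}

\begin{proof}
Use the same data, and let $\nu_i\ge1$ be the eigenvalues of $\bH_\perp^\dag\bS_P\bH_\perp$. Then
\[
\frac{d\phi}{d\log\tau}=\sum_{i=1}^{N-r}\Big(\alpha-\frac{\nu_i}{\nu_i+\tau}\Big).
\]
This derivative is increasing, and it is negative for $\tau<b/a$. At least $N_0$ of the $\nu_i$ equal one, so at $\tau=2/\alpha$ the derivative exceeds $N_0\alpha/2-N_1\ge0$. Thus $\phi$ has a minimizer $\tau^*\le2/\alpha$, which bisection locates.

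Replace $\phi(1)$ by $\phi(\tau^*)$ in \eqref{eq:star}. In case (Y), the choice $\tau=\tau^*$ and \eqref{eq:yes} give $\Lambda\ge\Lambda^*$. In case (N), \eqref{eq:no} holds for every $\tau$, so $\Lambda\le\Lambda^*-(1-2\epsilon/3)Kr$. Choose $\eta$ as before.
\end{proof}

\begin{corollary}\label{cor}
Assume $\mathrm P\ne\mathrm{NP}$. Fix $\epsilon\in(0,1)$, the ratio $K_P/K_S$, and either environment. There is a constant $\kappa$ such that no polynomial-time algorithm achieves either of the following on all inputs of dynamic range at most $\kappa$:
\begin{itemize}
\item feasible estimates with loss at most $(1-\epsilon)Kr$;
\item a value of $\Lambda$ with absolute error at most $(1-\epsilon)Kr/2$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:he} or~\ref{th:phe} with $\epsilon/2$. Evaluating $L_1$ at the estimates, or reading the approximate value, confines $\Lambda$ to an interval shorter than the gap.
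\end{proof}

Both leading constants in Theorem~\ref{th:alg} are therefore optimal. Multiplying the data and $\bH$ by an invertible matrix preserves $\Lambda$ and the eigenvalues of $\bT_P$. So the corollary also holds for the fixed choice $\bH=[\bI_r\ \ \bm0]^T$.

\section{Conclusions}
Unless $\mathrm P=\mathrm{NP}$, the two SO-KS statistics of \cite{ORS} have no formula that can be evaluated in polynomial time, although their counterparts with an unknown subspace do. The best polynomial-time guarantee on the log-likelihood is $Kr$ to leading order, and convex programming attains it.

These are worst-case statements about computing the GLR, and they do not bound the probability of detection. The hard instances have growing $r$ and $K_P\ge N$, and the constant $\kappa$ produced by the proof is very large. The best guarantee at a prescribed, moderate dynamic range is not determined here.

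\appendices

\section{Proof of Theorem \ref{th:alg}}\label{app:alg}
\emph{Discretization.} Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $(K_S/K_P)\bT_P$. The derivative
\[
\frac{d\bM}{d\log t}=\frac{t^\alpha}{K}\big(\alpha\bS_S-(1-\alpha)t^{-1}\bS_P\big)
\]
lies between $-\bM(t)$ and $\bM(t)$. It is positive semidefinite for $t\ge\mu_+$ and negative semidefinite for $t\le\mu_-$.

Take the interval $[1,\max(1,\mu_+)]$ in the HE and $[\mu_-,\mu_+]$ in the PHE. Cover it by a grid of step $\zeta$ in $\log t$, starting at the left endpoint. In \eqref{eq:LW}, clip every $t_i$ to the interval and round it down to the grid. This preserves \eqref{eq:t} and increases each $\bM(t_i)$ by at most a factor $e^\zeta$. After multiplying $\bW$ by $e^{-\zeta/2}$, the value of $L_1$ has fallen by at most $NK\zeta$. We may therefore restrict all $t_i$ to the grid. In the PHE we try every grid value of $\tau$ and keep the best result.

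\emph{Relaxation.} Let $\bQ_j$ be the matrices $\bQ(t)$ at the grid points $t\ge\tau$. Solve
\[
\max\ \log\det\sum_j\bX_j\qquad\text{subject to}\qquad \bX_j\succeq0,\quad\sum_j\Tr(\bQ_j^{-1}\bX_j)\le r
\]
to additive accuracy $\zeta$, and put $\bX=\sum_j\bX_j$. Any $r$ vectors from the ellipsoids give a feasible point, by summing $\bv_i\bv_i^\dag$ within each ellipsoid. Their squared determinant is thus at most $e^\zeta\det\bX$.

\emph{Rounding.} Change coordinates so that $\bX=\bI$. Suppose $\bv_1,\ldots,\bv_{i-1}$ have been chosen, and let $\bP$ project onto their orthogonal complement. Then
\[
r-i+1=\sum_j\Tr(\bP\bX_j)\le\sum_j\|\bP\bQ_j^{1/2}\|^2\Tr(\bQ_j^{-1}\bX_j)\le r\max_j\|\bP\bQ_j^{1/2}\|^2 .
\]
A leading singular vector therefore yields a point $\bv_i$ of one ellipsoid with $\|\bP\bv_i\|^2\ge(r-i+1)/r$. In the original coordinates, the resulting basis has squared determinant at least $(r!/r^r)\det\bX$. The estimates given by \eqref{eq:w} and \eqref{eq:par} have loss at most $K\log(r^r/r!)+(N+1)K\zeta$.

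Take $\zeta=\epsilon/(2(N+1)K)$. The grid has polynomial size, and the convex program is solvable in polynomial time by the ellipsoid method \cite{GLS}. All matrices that are inverted have eigenvalues between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, so polynomially many bits keep the numerical error below $\epsilon/2$. Finally, $\log(r^r/r!)\le r-1$. The estimates confine $\Lambda$ to an interval shorter than $Kr$, and we output its midpoint. \hfill$\square$

\section{Proof of Theorem \ref{th:sub}}\label{app:sub}
We use the following consequence of the PCP theorem and parallel repetition \cite{Raz,Feige}. For every $s>0$ there are constants $k$ and $A$ for which this \emph{label cover} problem is NP-hard. The input is a simple $k$-regular bipartite graph with $h$ vertices on each side, and a map $\pi_e:[A]\to[A]$ for each edge. A labeling satisfies $e=(v,w)$ if $\pi_e$ sends the label of the left vertex $v$ to the label of the right vertex $w$. One must distinguish instances in which some labeling satisfies every edge from those in which every labeling satisfies at most a fraction $s$.

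The standard instances have constant left degree $k_1$ and constant right degree $k_2$. Taking $k_1$ copies of each left vertex and $k_2$ copies of each right vertex makes the degrees equal and preserves the optimal fraction.

The reduction follows the pattern of Feige's covering reduction \cite{Feige}, with orthonormal bases in place of partitions. We first analyze random bases for one fixed $\bX$. We then replace them by explicit bases that work for all admissible $\bX$ at once.

\subsection{The construction}
Let $m$ be a multiple of $k$, and put $r=hm$. Split the edges into $k$ perfect matchings and $[m]$ into $k$ equal groups. For a left vertex $v$ and an index $x$ in group $j$, let $e(v,x)$ be the edge at $v$ in matching $j$.

Give each of the $n=2hA$ vertex--label pairs a block $\C^m$ and a unitary matrix of order $m$. Let $\bO$ be the direct sum of these matrices. Index the coordinates of $\C^r$ by pairs $(w,x)$, with $w$ a right vertex. Define linear maps on coordinate vectors by
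\[
\bC:(v,a,x)\mapsto(w,\pi_e(a),x),\quad\text{where }e=e(v,x)=(v,w),\qquad\qquad \bB:(w,b,x)\mapsto(w,x).
\]
The map $\bC$ vanishes on right blocks and $\bB$ vanishes on left blocks. Both have norm at most $\sqrt A$. Let $\bF$ be $\bB\bO\bC\bO$ restricted to the left blocks. It has $Ar$ columns and norm at most $A$.

The columns of $\bF$ belonging to $(v,a)$ form the matrix $\bJ_{v,a}\bO_{v,a}$. Column $x$ of $\bJ_{v,a}$ is column $x$ of $\bO_{w,\pi_e(a)}$, placed on the coordinates of $w$, where $e=e(v,x)=(v,w)$. In particular, these $m$ columns are orthonormal.

Suppose labels $a(v)$ and $b(w)$ satisfy every edge. Then the matrices $\bJ_{v,a(v)}$ together contain each column of each $\bO_{w,b(w)}$ exactly once. The corresponding $r$ columns of $\bF$ are orthonormal, so (Y) holds for every choice of $\bO$.

\subsection{Two lemmas}
Let $\psi(y)=y+(1-y)\log(1-y)$ on $[0,1]$, and $\psi(y)=0$ for $y<0$. This function is continuous, convex, and nondecreasing. It satisfies $\psi(1)=1$ and $\psi(y)\le y^2$.

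\begin{lemma}\label{lem:haar}
Let $0<\zeta<1/2$, $s=\zeta^3e^{-3/\zeta}$, $\delta=e^{-2/\zeta}$, and $m\ge\max(A,1/\zeta)$. Suppose every labeling satisfies at most a fraction $s$ of the edges. Build $\widetilde\bF$ as above from independent Haar unitary matrices. Then every fixed orthogonal projection $\bX$ of rank $r$ satisfies
\[
E\det(\delta\bI+\widetilde\bF\bX\widetilde\bF^\dag)\le3\exp\{(4\zeta-\psi(1-2\zeta))r\}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:haar}.
\end{proof}

A coloring of $[m]$ colors the coordinates of $(\C^m)^n$, in the same way in each block. Call a matrix \emph{color-preserving} if its entries between coordinates of different colors vanish. Such a matrix may mix the $n$ blocks arbitrarily.

\begin{lemma}\label{lem:fool}
For all positive integers $\ell,k$ and all $\xi>0$, there are a constant $q_0$ and a deterministic algorithm with the following property. Given a sufficiently large $n$, it produces in time polynomial in $n$ a multiple $m\ge n$ of $k$, a coloring of $[m]$ with $q_0$ colors, and rational orthogonal matrices $\bO_1,\ldots,\bO_n$ of order $m$. Let $\bO$ be their direct sum, and let $\widetilde\bO$ be a direct sum of $n$ independent Haar unitaries of order $m$. Then
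\[
\big|\tr(\bO^{e_1}\bY_1\cdots\bO^{e_j}\bY_j)-E\tr(\widetilde\bO^{e_1}\bY_1\cdots\widetilde\bO^{e_j}\bY_j)\big|\le\xi
\]
for all $j\le\ell$, all $e_i\in\{1,\dag\}$, and all color-preserving complex matrices with $\|\bY_i\|\le1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:fool}.
\end{proof}

\subsection{Completion of the proof}
Choose $\zeta$ so that $\psi(1-2\zeta)-8\zeta\ge1-\epsilon$. This fixes $s$, $\delta$, $k$, and $A$. Choose a real polynomial $p$ with $|p(y)-\log(\delta+y)|\le\zeta$ on $[0,A^2]$.

Let $\bX$ be a color-preserving projection of rank $r$ on the left blocks, extended by zero. For $j\ge1$,
\[
\Tr(\bF\bX\bF^\dag)^j=\Tr(\bO\bC\,\bO\bX\,\bO^\dag\bC^\dag\,\bO^\dag\bB^\dag\bB)^j .
\]
The matrices $\bC$ and $\bB^\dag\bB$ preserve the index $x$, and hence the colors. Their norms are at most $A$, and the total dimension is $2Ar$. Take $\bO$ from Lemma~\ref{lem:fool}, with $\ell=4\deg p$ and a sufficiently small constant $\xi$. Then, for all such $\bX$,
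\[
|\Tr p(\bF\bX\bF^\dag)-E\Tr p(\widetilde\bF\bX\widetilde\bF^\dag)|\le\zeta r .
\]
We may assume that the instance is large, so that $m\ge\max(A,1/\zeta)$ and $\log3\le\zeta r$. Jensen's inequality and Lemma~\ref{lem:haar} show that, for an instance with optimal fraction at most $s$,
\begin{equation}\label{eq:sound}
\log\det(\delta\bI+\bF\bX\bF^\dag)\le E\log\det(\delta\bI+\widetilde\bF\bX\widetilde\bF^\dag)+3\zeta r\le-(1-\epsilon)r .
\end{equation}

It remains to define the $\bV_c$. Greedily divide the left vertices into at most $k^2$ classes so that vertices with a common neighbor are in different classes. Group the columns $(v,a,x)$ by the class of $v$, the label $a$, and the color of $x$. There are at most $q_*=k^2Aq_0$ groups. Within a group, columns with the same $v$ are orthonormal, and columns with different $v$ have disjoint supports. Every admissible $\bX$ is color-preserving, so \eqref{eq:sound} gives (N).

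If $\bF$ has rank less than $r$, the label cover instance is not fully satisfiable, and the reduction outputs a fixed instance of (N) instead. \hfill$\square$

\section{Proof of Lemma \ref{lem:haar}}\label{app:haar}
We drop the tildes. For a set $T$ of columns, let $\beta(T)=E\det(\bF_T^\dag\bF_T)$. Hadamard's inequality gives $\beta(T)\le1$. We first show that
\begin{equation}\label{eq:beta}
\beta(T)\le2\exp\{(3\zeta-\psi(1-2\zeta))r\}\qquad\text{if }(1-\zeta)r\le|T|\le r .
\end{equation}

\emph{Reduction to sampling.} The exterior product of $d$ columns of a Haar unitary has second-moment matrix $\binom md^{-1}\bI$. So does the exterior product of a uniformly random $d$-subset of the standard basis. A Gram determinant is a Hermitian form in this exterior product, so the two choices give the same expectation.

Suppose $T$ has $d_{v,a}$ columns in block $(v,a)$. We may therefore replace them by a uniformly random set of $d_{v,a}$ columns of $\bJ_{v,a}$, independently for each $(v,a)$. Let $j_{w,b}$ count the selected columns that come from $\bO_{w,b}$, and put $j_w=\sum_bj_{w,b}$. Let $\mathcal G$ be the event that no column is selected twice and every $j_w\le m$. Outside $\mathcal G$ the determinant is zero.

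On $\mathcal G$, make the same replacement for each $\bO_{w,b}$. The determinant becomes the indicator that, for each $w$, independent random subsets of $[m]$ of sizes $j_{w,b}$ are disjoint. Hence
\[
\beta(T)=E\Big[\mathbf 1_{\mathcal G}\prod_w\frac{(m)_{j_w}}{\prod_b(m)_{j_{w,b}}}\Big].
\]
Comparing $\sum_{i<j}\log(1-i/m)$ with an integral gives
\[
e^{-j^2/m}\le e^{-m\psi(j/m)}\le(m)_j/m^j\le e^{-m\psi((j-1)/m)} .
\]
The average of $(j_w-1)/m$ over $w$ is at least $1-2\zeta$. Convexity of $\psi$ now yields
\begin{equation}\label{eq:Phi}
\beta(T)\le e^{-r\psi(1-2\zeta)}E[\mathbf 1_{\mathcal G}e^{\Phi}],\qquad\Phi=\sum_{w,b}j_{w,b}^2/m .
\end{equation}
On $\mathcal G$ we have $\Phi\le r$. Thus \eqref{eq:beta} follows once we prove $\Pr(\mathcal G,\ \Phi>3\zeta r)\le e^{-r}$.

\emph{Use of the label cover gap.} A \emph{list} is a set of pairs $(w,b)$ with at most $1/\zeta$ pairs for each $w$. There are at most $2^{Ah}\le2^r$ lists. Suppose $\mathcal G$ holds and $\Phi>3\zeta r$. The pairs with $j_{w,b}>\zeta m$ form a list, and the other pairs contribute at most $\zeta r$ to $\Phi$. So more than $2\zeta r$ selected columns come from listed matrices.

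Call $v$ \emph{heavy} if $\sum_ad_{v,a}>m/\zeta^2$, and \emph{light} otherwise. There are at most $\zeta^2h$ heavy vertices. A vertex has access to at most $m/k$ columns for each incident edge and each listed label. On $\mathcal G$ it therefore selects at most $m/\zeta$ listed columns. Heavy vertices select at most $\zeta r$ listed columns in total, so light vertices select more than $\zeta r$.

Now fix a list, and let $Y$ count the listed columns selected by light vertices. Let $p_{v,a}$ be the fraction of edges $e=(v,w)$ at $v$ for which $(w,\pi_e(a))$ is listed. Label each $v$ by a maximizer of $p_{v,a}$. Label each $w$ by a uniformly random listed label, or arbitrarily if it has none. The expected fraction of satisfied edges is at least $(\zeta/h)\sum_v\max_ap_{v,a}$, and it is at most $s$. Consequently,
\[
EY\le\frac m{\zeta^2}\sum_v\max_ap_{v,a}\le\frac{sr}{\zeta^3}=e^{-3/\zeta}r .
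\]
The variable $Y$ is a sum of independent hypergeometric variables. Their moment generating functions are bounded by those of the corresponding binomials \cite[Theorem~4]{Hoeffding}. Thus $Ee^{3Y/\zeta}\le\exp(e^{3/\zeta}EY)\le e^r$, which gives $\Pr(Y>\zeta r)\le e^{-2r}$. A union bound over the lists proves the required estimate, and with it \eqref{eq:beta}.

\emph{General projections.} Write $\bX=\bU\bU^\dag$, where $\bU$ has $r$ orthonormal columns. Expansion in principal minors and the Cauchy--Binet formula give
\[
\det(\delta\bI+\bF\bX\bF^\dag)=\sum_{I\subseteq[r]}\delta^{r-|I|}\sum_{|T|=|T'|=|I|}\overline{\det\bU_{T,I}}\,\det\bU_{T',I}\,\det(\bF_T^\dag\bF_{T'}) .
\]
The law of $\bF$ is invariant under sign changes of its columns, so the terms with $T\ne T'$ have mean zero. Also $\sum_T|\det\bU_{T,I}|^2=1$. Splitting the sum at $|I|=(1-\zeta)r$ bounds the expectation by
\[
2^r\delta^{\zeta r}+2(1+\delta)^r\exp\{(3\zeta-\psi(1-2\zeta))r\}.
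\]
The lemma follows because $2^r\delta^{\zeta r}\le e^{-r}$ and $\delta\le\zeta$. \hfill$\square$

\section{Proof of Lemma \ref{lem:fool}}\label{app:fool}
A Haar unitary is the polar factor of a Gaussian matrix. We construct a sum of permutation matrices with nearly the same mixed moments as a block-diagonal Gaussian matrix, and then take its polar factor. The moment calculation is the noncrossing expansion of operator-valued free probability \cite{MS}. The use of property (T) for expansion goes back to Margulis \cite{Margulis}, and averaging conjugations over a group representation is a known construction of quantum expanders \cite{Harrow}.

Fix a length $\ell'$ and a tolerance $\zeta>0$, to be chosen in the last step. Constants in $O(\cdot)$ depend only on $\ell'$. Let $\mathcal D$ be the map that deletes the off-diagonal blocks of a matrix and replaces each of its $n$ diagonal blocks $\bY_{ii}$ by $\tr(\bY_{ii})\bI$.

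\subsection{Permutations that separate the blocks}
The group $\Gamma=\mathrm{SL}_3(\mathbb F_2[z])$ is a lattice in $\mathrm{SL}_3(\mathbb F_2((1/z)))$ and has Kazhdan's property (T) \cite[Ch.~1]{BHV}. Hence there is a finite sequence $g_1,\ldots,g_{D_1}\in\Gamma$ such that, in every unitary representation, the average of the $g_a$ is within $\zeta$ in operator norm of the projection onto the invariant vectors. One may take all words of a fixed large length in a finite symmetric generating set that contains the identity.

Choose distinct irreducible polynomials $f_1,\ldots,f_n$ over $\mathbb F_2$ of a common degree $d=O(\log n)$, with $m'=4^d+2^d+1\ge n^{\ell'}$. Let $\Omega_i$ be the projective plane over $\mathbb F_2[z]/(f_i)$, which has $m'$ points. Let $\rho$ be the permutation representation of $\Gamma$ on the disjoint union of the $\Omega_i$.

Elementary matrices and the Chinese remainder theorem show that $\Gamma$ maps onto the product of the groups $\mathrm{SL}_3(\mathbb F_2[z]/(f_i))$. Its action is thus doubly transitive on each $\Omega_i$, and transitive on $\Omega_i\times\Omega_j$ for $i\ne j$. A matrix that commutes with $\rho(\Gamma)$ therefore has the form
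\[
\diag(y_1,\ldots,y_n)\otimes\bI_{m'}+\bB\otimes\bm1\bm1^T .
\]
If it has norm at most one, then $|y_i|\le1$, because each $y_i$ is an eigenvalue. The second term then has norm at most $2$ and rank at most $n$, so its $\|\cdot\|_2$ norm is at most $2/\sqrt{m'}$.

Apply property (T) to the conjugation action on matrices. The projection onto the invariant matrices is an average over a finite group, so it does not increase the operator norm. The map $\mathcal D$ is the orthogonal projection onto the invariant matrices with $\bB=\bm0$. For $\|\bY\|\le1$ and $n$ large, we obtain
\begin{equation}\label{eq:T}
\Big\|\frac1{D_1}\sum_a\rho(g_a)\bY\rho(g_a)^\dag-\mathcal D(\bY)\Big\|_2\le\zeta+\frac2{\sqrt{m'}}\le2\zeta .
\end{equation}
The same holds with $g_a^{-1}$ in place of $g_a$.

\subsection{Permutations of the colors}
We use two facts about independent uniform permutation matrices of order $q_0\to\infty$. A fixed nontrivial reduced word in them has $o(q_0)$ fixed points, in probability \cite{Nica}. The sum of $D_2\ge2$ of them, restricted to $\bm1^\perp$, has norm tending to $2\sqrt{D_2-1}$ in probability \cite{BC}.

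Take $D_2\ge9/\zeta^2$ and $D=D_1D_2$. By these facts, there are a multiple $q_0$ of $k$ and permutation matrices $\bPi_{a,b}$ of order $q_0$, for $a\in[D_1]$ and $b\in[D_2]$, such that:
\begin{itemize}
\item[(i)] every nontrivial reduced word of length at most $\ell'$ fixes at most a fraction $\zeta D^{-\ell'}$ of the points;
\item[(ii)] $\|D_2^{-1}\sum_b\bPi_{a,b}-\bm1\bm1^T/q_0\|\le\zeta$ for every $a$.
\end{itemize}
These matrices and the $g_a$ do not depend on $n$, so they can be built into the algorithm.

Let block $i$ have coordinates $[q_0]\times\Omega_i$, so that $m=q_0m'$. The first component is the color. Define
\[
\bU_{a,b}=\bPi_{a,b}\otimes\rho(g_a),\qquad\bA=D^{-1/2}\sum_{a,b}\bU_{a,b},\qquad
\mathcal D_+(\bY)=\frac1D\sum_{a,b}\bU_{a,b}\bY\bU_{a,b}^\dag .
\]
Define $\mathcal D_-$ in the same way with $\bU_{a,b}^\dag$ in place of $\bU_{a,b}$. The matrix $\bA$ is block diagonal.

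A color-preserving $\bY$ is a direct sum of $q_0$ matrices, one per color. By (ii), the average over $b$ replaces them by their mean, up to an error $\zeta\|\bY\|_2$. Then \eqref{eq:T} applies to the average over $a$. Hence
\begin{equation}\label{eq:D}
\|\mathcal D_\pm(\bY)-\mathcal D(\bY)\|_2\le3\zeta\qquad\text{for color-preserving }\bY\text{ with }\|\bY\|\le1 .
\end{equation}

\subsection{Mixed moments}
Fix $j\le\ell'$, exponents $e_i$, and color-preserving $\bY_i$ of norm at most one. Let $\mathcal N$ be the set of noncrossing pairings of $[j]$ in which paired positions have different exponents. For $\pi\in\mathcal N$, reduce the word $\bA^{e_1}\bY_1\cdots\bA^{e_j}\bY_j$ from the inside out, replacing each paired expression $\bA\bY\bA^\dag$ or $\bA^\dag\bY\bA$ by $\mathcal D(\bY)$. Let $M_\pi$ be the normalized trace of the result. We claim that
\begin{equation}\label{eq:mom}
\tr(\bA^{e_1}\bY_1\cdots\bA^{e_j}\bY_j)=\sum_{\pi\in\mathcal N}M_\pi+O(\zeta).
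\end{equation}

Expand each $\bA$ into its $D$ summands. Since the $\bY_i$ preserve colors, each term permutes the colors according to the corresponding word in the $\bPi_{a,b}$. By (i), the terms whose word is nontrivial in the free group contribute at most $\zeta$ in total.

A word is trivial exactly when its indices $(a,b)$ agree on the pairs of some $\pi\in\mathcal N$. Only $O(D^{j/2-1})$ index sequences do so for two different pairings. Summing separately over each $\pi$ thus causes an error $O(1/D)$.

For one $\pi$, the normalized sum over its indices is the reduction that defines $M_\pi$, with $\mathcal D_\pm$ in place of $\mathcal D$. All three maps send color-preserving matrices to color-preserving matrices, and they are contractions for $\|\cdot\|$ and $\|\cdot\|_2$. Replacing them one at a time and using \eqref{eq:D} proves \eqref{eq:mom}.

Next let $\widetilde\bA$ be block diagonal, with independent circular Gaussian entries of variance $1/m$ in each block. Then $E\widetilde\bA\bY\widetilde\bA^\dag=E\widetilde\bA^\dag\bY\widetilde\bA=\mathcal D(\bY)$. In Wick's formula, each $\pi\in\mathcal N$ therefore contributes exactly $M_\pi$.

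For a crossing pairing, assign a block to each pair, which can be done in $n^{j/2}$ ways. By the genus expansion \cite[Ch.~1]{MS}, each assignment contributes $(nm)^{-1}m^{-j/2}$ times a product of at most $j/2-1$ traces. Each trace has modulus at most $m$. Since $m\ge n^{\ell'}$, it follows that
\begin{equation}\label{eq:gauss}
E\tr(\widetilde\bA^{e_1}\bY_1\cdots\widetilde\bA^{e_j}\bY_j)=\sum_{\pi\in\mathcal N}M_\pi+O(1/m).
\end{equation}

\subsection{Polar factors}
Write $\bA=\bO(\bA^\dag\bA)^{1/2}$ with $\bO$ real orthogonal and block diagonal. Likewise, write $\widetilde\bA=\widetilde\bO(\widetilde\bA^\dag\widetilde\bA)^{1/2}$. The blocks of $\widetilde\bO$ are independent Haar unitaries.

Taking all $\bY_i=\bI$ in \eqref{eq:mom} and \eqref{eq:gauss} shows that the moments of $\bA^\dag\bA$, and the expected moments of $\widetilde\bA^\dag\widetilde\bA$, approximate the Catalan numbers. These are the moments of the Marchenko--Pastur law $\nu$ on $[0,4]$, which has no atom at zero.

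We now fix the constants. Choose $\xi_1>0$ with $\ell\xi_1(1+\xi_1)^\ell\le\xi/4$. By approximating a truncation of $y^{-1/2}$, choose a real polynomial $g$ with
\[
\int|1-\sqrt y\,g(y)|^\ell\,d\nu(y)<\xi_1^\ell .
\]
The integrand is continuous and of polynomial growth. By the method of moments, the same inequality holds for every law on $[0,\infty)$ that matches sufficiently many moments of $\nu$ sufficiently closely. So, for $\ell'$ large, then $\zeta$ small, and then $n$ large,
\[
\|\bO-\bA g(\bA^\dag\bA)\|_\ell\le\xi_1,\qquad
E\|\widetilde\bO-\widetilde\bA g(\widetilde\bA^\dag\widetilde\bA)\|_\ell^\ell\le\xi_1^\ell .
\]
By H\"older's inequality, substituting these polynomials for the polar factors changes each of the two terms in the lemma by at most $\xi/4$.

After the substitution, the two terms are the same fixed linear combination of mixed moments of length at most $\ell(2\deg g+1)$. We take $\ell'$ at least this large. By \eqref{eq:mom} and \eqref{eq:gauss}, the two terms then differ by at most $\xi/4$ when $\zeta$ is small and $n$ is large. Neither $\ell'$ nor $\zeta$ depends on $n$, so $q_0$ is a constant and $m$ is polynomial in $n$.

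Finally, $\sqrt D\bA$ is an integer matrix, and a polar factor of each block can be approximated in polynomial time. Factor it into Householder reflections and round their defining vectors to rationals. This gives exactly orthogonal rational blocks, of polynomial bit length, within $\xi/(4\ell)$ of the polar factors in operator norm. The rounding changes each trace by at most $\xi/4$, which completes the proof. \hfill$\square$

\end{document}
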